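# How far stratification can go: fragmentation of the stable configuration under node-based preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ nodes share one ranking, have $b$ slots each, and accept one another independently with probability $p\le 1/2$. The stable configuration then links nodes whose ranks typically differ by at most about $L=\lceil b/p\rceil$. Raising $p$ makes these strata thinner and the system fairer. We show where this has to stop. For every $b\ge2$, with high probability no connected component has more than $b^{O(L)}\ln^2N$ nodes. For $b$ above an absolute constant, the exponent has the right order: a giant component exists when $L$ exceeds a constant multiple of $\log_bN$ and $L=o(N)$. For such quotas, the configuration therefore falls apart at an acceptance degree of order $Nb\ln b/\ln N$.

**Keywords:** stable $b$-matching, stratification, giant component, large deviations.

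## 1 Introduction

In many distributed systems, each node keeps a few collaborations and chooses them by a criterion common to all nodes, such as bandwidth or uptime. These *node-based* preferences are acyclic, so the system has exactly one stable configuration [7]. That configuration is stratified, meaning that mates have similar ranks.

Mathieu, Postelnicu and Reynier [10] quantified this effect for an Erdős–Rényi acceptance graph of mean degree $d$. With one mate per node, their fluid limit shows that the scaled ranks of two mates differ by about $1/d$. They also gave mean-field equations for a quota $b>1$. A larger $d$ makes the system fairer, but they warned that it lengthens paths in the stable configuration, and they suggested that a best pair $(d,b)$ exists. This raises two questions:

- *How thin can the strata be?* If the configuration breaks into small pieces, its edges can no longer carry messages across the system.
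- *How much does a larger quota help?* More slots give more chances to bridge two strata.

Earlier answers concern boundary cases. Gai, Mathieu, de Montgolfier and Reynier [8] observed that a complete acceptance graph yields disjoint cliques of size $b+1$. Their simulations with slightly unequal quotas indicate clusters that grow roughly factorially with the quota. For bipartite matching with $b=1$, Angel, Holroyd, Hutchcroft and Levy [1] identified the stable matching with a Mallows permutation and used the ranks that no edge crosses. Other work on this greedy order concerns the number of matched nodes [5, 9], and percolation has been studied for geometric preferences [3]. We know of no earlier determination of the component sizes for $b\ge3$ and $p<1$.

### 1.1 Contribution

Let $p\le1/2$ and $L=\lceil b/p\rceil$. For every $b\ge2$, we prove that components have at most $b^{O(L)}\ln^2N$ nodes with high probability (Theorem 1). This is a lower bound on the thickness of the strata: a giant component needs $L=\Omega(\log_bN)$. For $b$ above an absolute constant, we prove that this bound is tight up to a constant factor (Theorem 2).

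The dependence on $b$ is the main difficulty. Blocking all links across a given rank at once seems to require about $L^2$ unacceptable pairs, which suggests a probability $\exp(-\Theta(b^2/p))$. We show that the probability of a cut is much larger, at least $\exp(-O(b\ln b/p))$, because a cut can be prepared gradually over about $b/\ln b$ strata.

The proofs use no mean-field assumption. They combine the standard change-of-measure method [4] with a potential function built for this process.

### 1.2 Roadmap

Section 2 gives the model, and Section 3 describes the stable configuration as a queue. Section 4 proves fragmentation from estimates established in Appendices A and B. Section 5 proves the converse. Section 6 discusses the trade-off between $d$ and $b$, and Section 7 concludes.

## 2 Model and notation

Nodes are labelled $1,\dots,N$ from best to worst. The acceptance graph is $\mathcal G(N,p)$, with mean degree $d=p(N-1)$. A *configuration* is a set of acceptable pairs in which each node has at most $b$ mates. A node with $b$ mates is *full*.

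A configuration is *stable* if every acceptable pair outside it contains a full node that prefers all its mates to the other node. Components always refer to the graph formed by the stable configuration.

Throughout, $b\ge2$ and $0<p\le1/2$. We set
$$L=\lceil b/p\rceil,\qquad \sigma=\sqrt b/p,$$
so that $\sigma\sqrt b\le L\le2\sigma\sqrt b$ and $\sigma^2\ge4b$.

The letters $c$ and $K$ denote positive absolute constants that may change from line to line. The absolute constant $b_0$ is taken large enough for all estimates. Intervals are sets of integers, and $x^+=\max(x,0)$.

## 3 Queue formulas

### 3.1 Generic formula

Let nodes $1,2,3,\dots$ arrive in order, without end. When $y$ arrives, the earlier nodes that are not full *wait* in a queue $Q_y$, of length $k_y$.

Node $y$ goes through the queue, best node first. Each step is a *trial*, which succeeds and links the pair if that pair is acceptable. Node $y$ stops once it is full, and then *skips* the rest of the queue. If it reaches the end without being full, it joins the queue.

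After $N$ arrivals the result is stable, so it is the stable configuration. No pair is tried twice, so each trial succeeds with probability $p$ given the past. We say that $n$ is a *cut* if $k_{n+1}=0$. No edge crosses a cut.

We use two facts repeatedly.

- **(Q1)** Any two nodes that wait at the same time have been tried together, because the later one went through the whole queue.
- **(Q2)** A node with $k$ nodes ahead of it is skipped at most $k$ more times, because each skip uses $b$ slots of those nodes.

Let $T_x$ be the total number of trials of $x$, and $J_x$ the number of times it is skipped. Let $\rho_x\ge x$ be the arrival during which $x$ becomes full. The number of full nodes when $y$ arrives is
$$F_y=\#\{x:\rho_x<y\}=y-1-k_y,$$
which is nondecreasing in $y$.

If $x$ joins the queue, it makes $k_x$ trials on arrival, and each later arrival up to $\rho_x$ either tries it or skips it. Otherwise $T_x\le k_x$ and $J_x=0$. Hence
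$$\rho_x=\max(x,\;F_x+1+T_x+J_x),\qquad \rho_x-x\le T_x,\tag{1}$$
where the inequality uses (Q2). Since $\mathbb ET_x=b/p$, we may regard $L$ as the thickness of a stratum.

### 3.2 Length of the queue

**Lemma 1.** *For every $x$ and every $t\ge50L$,*
$$\mathbb P\big(k_x\le20L,\text{ and }k_y>20L\text{ for all }y\in(x,x+t]\big)\le e^{-2bt}.$$
*Consequently $\mathbb P(k_y>70L)\le e^{-bL}$ for every $y$.*

*Proof.* On this event, the queue has at most $b(20L+1)$ free slots after arrival $x$. An arrival that joins the queue adds at most $b$ free slots, and any other arrival removes $b$. So at least $(t-20L-1)/2\ge t/4$ of the next $t$ arrivals join it.

Each does so with conditional probability at most $\mathbb P(\mathrm{Bin}(20L,p)<b)\le e^{-11b}$. This gives the bound $2^te^{-11bt/4}\le e^{-2bt}$.

For the second claim, sum over the last $x<y$ with $k_x\le20L$, which satisfies $y-x>50L$. ∎

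## 4 Fragmentation

**Theorem 1.** *There is an absolute constant $K$ such that, for all $b\ge2$, $p\le1/2$ and $N\ge3$, the following holds with probability at least $1-1/N$. Every component lies in an interval of at most $b^{KL}\ln^2N$ ranks.*

### 4.1 Probability of a cut

**Proposition 1.** *Condition on the first $n$ arrivals, and suppose that $k_{n+1}\le20L$. Then $(n,n+22bL]$ contains a cut with probability at least $b^{-KL}$.*

For $b\ge b_0$, the cut is built in two stages. If a waiting node $u$ has $r_u$ free slots, it should become full after about $r_u/p$ more arrivals. We therefore set
$$\hat\nu(i)=\#\{u\text{ waiting}:\lceil r_u/p\rceil\ge i\},\qquad m=\big\lceil K_1(L\sigma^2\ln b)^{1/3}\big\rceil .$$
We call the queue *flat* if it has at most $2m$ nodes and
$$\sum_{i=1}^L(\hat\nu(i)-m)^2\le K_2m^3 .$$
The absolute constants $K_1$ and $K_2$ are fixed in Appendix A. Note that $m/L\to0$ as $b\to\infty$, uniformly in $p$.

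**Lemma 2.** *Let $b\ge b_0$. There is a deterministic $n^*\in(n,n+(b-1)L]$ such that, given the first $n$ arrivals with $k_{n+1}\le20L$, the queue after arrival $n^*$ is flat with probability at least $b^{-KL}$.*

**Lemma 3.** *Let $b\ge b_0$. Given a flat queue, a cut occurs within $L$ arrivals with probability at least $b^{-KL}$.*

These lemmas are proved in Appendices A and B, and together they give Proposition 1 for $b\ge b_0$. Appendix B.4 treats $b<b_0$.

The idea behind Lemma 2 comes from (1). Up to an error of order $\sigma$, we have $\rho_x\approx F_x+L$, so the pattern of departures nearly repeats with period $L$. A slight bias on the trials can therefore act over many periods. We choose it so that departures gather near the ends of the periods. The $t$-th period before the end accounts for about $L/t$ in relative entropy, and these terms sum to $O(L\ln b)$.

### 4.2 Proof of Theorem 1

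Let $t=50L+\lceil\ln N\rceil$. By Lemma 1, except with probability $N^{-3}$, any $t$ consecutive arrivals in $[1,N]$ include one that finds at most $20L$ nodes waiting.

Let $\pi=b^{-KL}$ be the bound in Proposition 1, and let $M=\lceil3\pi^{-1}\ln N\rceil$. Consider $M$ consecutive intervals of length $t+22bL$. In each, apply Proposition 1 at the first such arrival. The probability that every interval has such an arrival among its first $t$, but that none contains a cut, is at most $(1-\pi)^M\le N^{-3}$.

Take a union bound over the starting point. With probability at least $1-1/N$, any $M(t+22bL)$ consecutive ranks in $[1,N]$ contain a cut. This length is at most $b^{KL}\ln^2N$ for a larger $K$. ∎

## 5 Large components

**Theorem 2.** *Let $b\ge b_0$ and $p\le1/2$. With probability at least $1-Nb^{-L/30}$, one component contains all but $21Nb^{-3/4}+75L$ nodes.*

We prove that a window of ranks can be split only if many nodes become full almost simultaneously, and that this is unlikely.

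Fix $n\ge0$ with $n+75L\le N$, and set
$$W=(n,n+75L],\qquad W'=(n+72L,n+74L],$$
$$z=Lb^{-3/4},\qquad w=\lceil22z\rceil,\qquad U=Q_{n+1}\cup W.$$
All trials made during $W$ are between nodes of $U$.

### 5.1 Four likely events

**(E1)** *We have $k_{n+1}\le70L$.*

By Lemma 1, this fails with probability at most $e^{-bL}$. From now on we condition on the first $n$ arrivals and assume (E1), so $|U|\le145L$.

**(E2)** *Fewer than $z$ nodes of $W$ have $T_x<0.9L$.*

Fix a set $S\subset W$ of size $\lceil z\rceil$. Weight each trial by the number of its nodes that lie in $S$ and for which it is among the first $0.9L$ trials. The weights are predictable, are at most $2$, and sum to at most $0.9L|S|$.

If every node of $S$ has $T_x<0.9L$, the successful trials have total weight $b|S|$. The exponential supermartingale with parameter $\lambda=1/20$ bounds the probability of this by
$$\exp\Big(|S|\big(-\lambda b+0.45\,pL(e^{2\lambda}-1)\big)\Big)\le e^{-bz/500}.$$
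So (E2) fails with probability at most $2^{75L}e^{-bz/500}$.

**(E3)** *For every two-colouring of $U$ with at least $zL$ bichromatic trials during $W$, one of those trials succeeds.*

This fails with probability at most $2^{145L}(1-p)^{zL}\le2^{145L}e^{-bz}$.

**(E4)** *For every $x\in W'$, fewer than $L/2$ nodes $u\in Q_x$ have $\rho_u<x+w$.*

Suppose this fails at $x$. Let $B$ consist of the best $\ell=\lfloor L/4\rfloor$ such nodes, and let $x_0=\max(n,\max B)$. For $u\in B$, let $s_u$ count its trials with arrivals in $(x_0,x)$.

Each arrival tries an initial segment of the queue, so $s_u$ is nonincreasing in $u$. Also $s_u\ge\ell$:

- If $x_0>n$, at least $\ell$ nodes of $Q_x$ arrived after $x_0$, and (Q1) applies.
- If $x_0=n$, then (Q2) gives $s_u\ge72L-70L$.

Thus the number $T'_u$ of trials of $u$ after arrival $x_0$ lies in $(s_u,s_u+w]$.

There are at most $2^{KL}$ choices for $x$, $B$ and the monotone sequence $(s_u)$. Fix one. After $x_0$, no trial involves two nodes of $B$, so each node of $B$ can read its outcomes from its own independent sequence. Given the first $x_0$ arrivals, the $T'_u$ are therefore independent negative binomial variables. For $j>\ell$,
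$$\mathbb P(T'_u=j)\le p\max_r\mathbb P(\mathrm{Bin}(j-1,p)=r)\le K/\sigma .$$
Since $w/\sigma\le Kb^{-1/4}$, event (E4) fails with probability at most $2^{KL}(Kb^{-1/4})^\ell\le b^{-L/20}$.

As $bz=Lb^{1/4}$, all four events hold with probability at least $1-b^{-L/30}$.

### 5.2 Proof of Theorem 2

Assume (E1)–(E4), and colour the components arbitrarily with two colours. By (E3), there are fewer than $zL$ bichromatic trials during $W$. Call $x\in W'$ *clean* if $T_x\ge0.9L$ and $x$ takes part in fewer than $L/10$ of these trials. At most $21z$ nodes of $W'$ are not clean.

Let $\mathcal L_x$ be the list formed by $Q_x$ followed by $x+1,x+2,\dots$, and let $h=\lfloor0.8L\rfloor$. A clean node $x$ is tried with all but $z$ of the first $h$ terms of $\mathcal L_x$. This is clear if $k_x\ge h$. Otherwise $x$ waits at position at most $h$, and only an arrival with fewer than $h$ trials can skip it, so (E2) applies.

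Let $x<x'$ be consecutive clean nodes, so that $x'-x\le w$. By (E4), at most $L/2+w$ terms of $\mathcal L_x$ are missing from $\mathcal L_{x'}$. The only new term in $\mathcal L_{x'}$ is possibly $x$. Hence at least
$$h-1-L/2-w-2z\ge L/5$$
nodes are tried with both $x$ and $x'$. If $x$ and $x'$ had different colours, each of these nodes would give a bichromatic trial to one of them, contradicting cleanliness.

So in every such colouring, one colour has at most $21z$ nodes of $W'$. Some component must have more than $21z$ nodes in $W'$, since otherwise we could group components into two classes that both exceed $21z$. Colouring that component alone shows that it contains all but $21z$ nodes of $W'$.

Apply this for $n=0,L,2L,\dots$. Consecutive windows $W'$ share $L>42z$ nodes, so their large components coincide. There are at most $N/L$ windows, and they cover all but $75L$ nodes. ∎

## 6 Discussion: the stratification trade-off

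**Corollary 1.** *There are absolute constants $c,K>0$ such that the following statements hold with probability tending to $1$ as $N\to\infty$. Here $b$ and $p\le1/2$ may depend on $N$.*

- *If $b\ge2$ and $d\ge KNb\ln b/\ln N$, no component has more than $\sqrt N$ nodes.*
- *If $b\ge b_0$, $d/b\to\infty$ and $d\le cNb\ln b/\ln N$, one component has at least $0.9N$ nodes.*

*Proof.* In the first case $L\ln b\le2\ln N/K$, and Theorem 1 applies for large $K$. In the second, $L\ln b\ge\ln N/(2c)$ and $L=o(N)$, and Theorem 2 applies for small $c$. ∎

For a fixed quota $b\ge b_0$, the giant component thus disappears at $p$ of order $1/\ln N$. For a fixed $p\le1/2$, the quota needed for a giant component has order $\ln N/\ln\ln N$.

A larger quota does little for fairness. Strata must be at least of order $\ln N/\ln b$ ranks thick, so halving this bound requires squaring the quota.

## 7 Conclusion

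Stratification cannot be pushed indefinitely by enlarging the acceptance graph. For $p\le1/2$, the configuration fragments once strata are thinner than a constant multiple of $\log_bN$, and this order is exact for $b\ge b_0$. We have not determined the constant in the threshold. Our $b_0$ is large, and the converse for $3\le b<b_0$ is not proved here.

## References

1. O. Angel, A. E. Holroyd, T. Hutchcroft and A. Levy. Mallows permutations as stable matchings. *Canad. J. Math.* 73, 2021.
2. A. Berger. The connection between the number of realizations for degree sequences and majorization. arXiv preprint, 2012.
3. M. Deijfen, O. Häggström and A. E. Holroyd. Percolation in invariant Poisson graphs with i.i.d. degrees. *Ark. Mat.* 50:41–58, 2012.
4. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
5. M. Dyer, A. Frieze and B. Pittel. The average performance of the greedy matching algorithm. *Ann. Appl. Probab.* 3, 1993.
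6. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3:100–118, 1975.
7. A.-T. Gai, D. Lebedev, F. Mathieu, F. de Montgolfier, J. Reynier and L. Viennot. Acyclic preference systems in P2P networks. In *Euro-Par*, 2007.
8. A.-T. Gai, F. Mathieu, F. de Montgolfier and J. Reynier. Stratification in P2P networks: application to BitTorrent. In *ICDCS*, 2007.
9. W. Ma, C. MacRury and P. Nuti. Online matching and contention resolution for edge arrivals with vanishing probabilities. arXiv:2406.14506.
10. F. Mathieu, G. Postelnicu and J. Reynier. The stable configuration in acyclic preference-based systems. INRIA RR-6628, 2008. arXiv:0809.0833.

## Appendix A. Proof of Lemma 2

The proof has the following steps:

- we bias the trials and express the relative entropy through a sum of squares $\mathcal S$;
- we control the number of trials and skips;
- we bound $\mathcal S$ using a potential function;
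- we deduce that the queue becomes flat.

Everything is conditional on the first $n$ arrivals. Put $\Lambda=L\sigma^2\ln b$. A constant $\eta\le1/200$ will be fixed in A.4. Until then, $K$ is independent of $\eta$, while $K_\eta$ may depend on it.

### A.1 The biased law

Define $n_g=n+(25+g)L$, the blocks $A_g=(n_g,n_{g+1}]$, and $G=\lceil b/\ln b\rceil$. For $x=n_g+j\in A_g$, set
$$v_x=F_x-n_g,\qquad\theta_x=\max\big(-j,\min(v_x,L-j+1)\big).$$
For $0\le g\le G$, set
$$\omega_g=\frac{\eta}{1+\eta^2(G-g)} .$$
These weights satisfy $\omega_{g+1}-\omega_g=\eta\omega_g\omega_{g+1}$, together with
$$\omega_0\le K_\eta/G,\qquad\sum_g\omega_g\le K_\eta\ln b,\qquad\sum_g\sqrt{\omega_g}\le K_\eta\sqrt G.\tag{2}$$

Let $\alpha_x=\omega_g\theta_x$ for $x\in A_g$ with $0\le g\le G$, and let $\alpha_x=0$ otherwise. This number is known when $x$ arrives. Under the biased law $\tilde{\mathbb P}$, the trial of $\{x,y\}$ succeeds with probability
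$$p_{xy}=p(1+\beta_{xy}),\qquad\beta_{xy}=(\alpha_x+\alpha_y)/L .$$
Note that $|\beta_{xy}|\le2\eta$. Define
$$\mathcal A=\sum_x\alpha_x^2,\qquad\mathcal S=\frac1L\sum_{\text{trials }\{x,y\}}(\alpha_x+\alpha_y)^2.$$
Each trial contributes at most $2p\beta_{xy}^2$ to the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$. The total is therefore at most
$$2p\,\tilde{\mathbb E}\mathcal S/L.\tag{3}$$

For $x>n$, let $M_x=p^{-1}\sum_y(p_{xy}-\mathbf 1_{\text{success}})$, where the sum runs over the trials of $x$. It is the final value of a martingale. Given the past at the arrival of $x$, it has mean zero and second moment at most $\sigma^2$. Since $x$ has exactly $b$ successes,
$$T_x-b/p=M_x-\sum_y\beta_{xy}.\tag{4}$$
Writing $\mathcal M=\sum_x\alpha_xM_x$, we obtain
$$\sum_x\alpha_x(T_x-b/p)=\mathcal M-\mathcal S,\qquad\tilde{\mathbb E}\mathcal M=0.\tag{5}$$

We also need a consequence of the monotonicity of $v_x$ within a block. If some $\theta_x$ equals $-r<0$, the first $r$ nodes of the block have $|\theta|=1,\dots,r$. If some $\theta_x$ equals $r>0$, the last $r$ nodes have $\theta=r,\dots,1$. Hence
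$$\max_{x\in A_g}|\theta_x|^3\le3\sum_{x\in A_g}\theta_x^2.\tag{6}$$

### A.2 Trials and skips

Let $\Delta=16\sigma\sqrt{\ln b}$. Call the nodes of $Q_{n+1}$ *old*, and those of $(n,n+bL]$ *new*.

A new node is *atypical* if some partial sum of $M_x$ exceeds $\Delta$ in absolute value. Freedman's inequality [6] states that a martingale started at $0$, with increments bounded by $1$, reaches absolute value $a$ while its predictable variance is at most $V$ with probability at most $2e^{-a^2/(2V+2a)}$. Apply it to the partial sums of $pM_x$, with $a=p\Delta$ and $V=2b$. A new node is then atypical with probability at most $b^{-40}$.

An old node is *atypical* if it still waits after arrival $n_0$. By (Q2), this requires $5L$ unbiased trials with fewer than $b$ successes, which also has probability at most $b^{-40}$.

Let $\mathcal E$ be the event that at most $z_0=Lb^{-15}$ nodes are atypical. Markov's inequality gives $\tilde{\mathbb P}(\mathcal E^c)\le b^{-23}$. **We work on $\mathcal E$ until expectations are taken in A.4.** Note that
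$$z_0\le\Delta,\qquad z_0L\le\Delta^2,\qquad z_0L^2\le\min(\Delta^3,\Lambda).$$

By (4), a typical new node has $0.9L\le T_x\le1.1L$. By (1), it leaves within $1.1L$ arrivals. For $0\le g\le G$, put
$$a_g=\max\{|\alpha_x|:x\in A_h,\ |h-g|\le4\},\qquad\delta_g=2\Delta+3a_g\le L/10 .$$
Consider a typical node $x$ of $A_{g-2}\cup\dots\cup A_{g+2}$. All but $z_0$ of the nodes tried with it have $|\alpha|\le a_g$. Thus (4) gives
$$|T_x-L|\le\delta_g.\tag{7}$$

**Skips.** Write $\delta=\delta_g$, and consider the arrivals in $A_g\cup A_{g+1}\cup A_{g+2}$. At most $5L$ typical nodes are present during this time, and they all satisfy (7). By (Q1), the queue has length at most $L+\delta+1$.

A typical arrival that skips someone finds more than $L-\delta$ nodes waiting, and skips at most $2\delta+1$ of them. It tries at least $L/2$ typical nodes. By (Q1), each of those has already had at least $L-\delta$ trials, so each can undergo at most $2\delta$ trials of this kind. There are therefore at most $20\delta$ typical arrivals that skip anyone.

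Atypical arrivals add at most $z_0$ skips per node and $2Lz_0$ skips in total. Hence, for the typical nodes of $A_g$,
$$J_x\le21\delta_g,\qquad\sum_xJ_x\le K\delta_g^2.\tag{8}$$
Atypical nodes of $A_g$ have $J_x\le k_x\le2L$.

**Comparison of $\mathcal A$ and $\mathcal S$.** Each typical $x\in A_0\cup\dots\cup A_G$ belongs to a set of at least $0.3L$ typical nodes that are all tried with one another:

- If $k_x\ge0.4L$, take $x$ and the typical nodes among the first $\lceil0.4L\rceil$ nodes of $Q_x$.
- Otherwise, (1) gives $\rho_y>x+0.5L$ for every typical $y\in[x,x+0.4L]$. These nodes wait together, and (Q1) applies.

So $x$ lies in at least $L^2/40$ triangles of tried pairs of typical nodes, while each pair lies in at most $1.1L$ such triangles. On a triangle $\{x,y,u\}$,
$$2\alpha_x=(\alpha_x+\alpha_y)+(\alpha_x+\alpha_u)-(\alpha_y+\alpha_u).$$
Squaring and summing over triangles gives
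$$\mathcal A\le K\mathcal S+z_0L^2\le K\mathcal S+\Lambda.\tag{9}$$

### A.3 The potential

For $x=n_g+j\in A_g$, define
$$\phi_x^-(v)=\sum_{s=0}^{j-1}(-v-s)^+,\qquad\phi_x^+(v)=\sum_{s=0}^{L-j}(v-s)^+,\qquad\phi_x=\phi_x^-+\phi_x^+.$$
The potential of block $g$ is $\Phi_g=\sum_{x\in A_g}\phi_x^-(v_x)$.

Put $\xi_x=T_x+1-L$, $\zeta_x=\xi_x+J_x$ and $v'_x=\rho_x-n_{g+1}$. By (1), $v'_x=\max(j-L,v_x+\zeta_x)$.

The function $\phi_x$ is nonincreasing on the negative half-line. Its slope on the $i$-th unit interval on either side of $v_x$ differs from $\theta_x$ by at most $i$. Therefore
$$\phi_x(v'_x)\le\phi_x(v_x+\zeta_x)\le\phi_x(v_x)+\theta_x\zeta_x+\zeta_x^2.\tag{10}$$

Nodes that outlive a whole block contribute the remainder
$$R_g=\sum_{x\le n_g}\min\big(L,(\rho_x-n_{g+1})^+\big)^2.$$
By (1) and (7), a typical contributing node has $x>n_g-\delta_g$ and $\rho_x-n_{g+1}\le\delta_g$. Hence $R_g\le K\delta_g^3$.

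**Change over one block.** For $y\in A_g$, the definition of $F_y$ gives
$$(v_y-s)^+\le\#\{x>n_g+s:\rho_x<y\}.$$
Sum over $y\le n_{g+1}-s$ in $A_g$ and over $0\le s<L$. Counting the pairs by $x$ yields
$$\sum_{y\in A_g}\phi_y^+(v_y)\le\sum_{x\in A_g}\phi_x^-(v'_x).$$
Similarly, for $y\in A_{g+1}$,
$$(-v_y-s)^+\le\#\{x\le n_{g+1}-s:\rho_x\ge y\}.$$
Summing over $y>n_{g+1}+s$ in $A_{g+1}$ and over $s$ yields
$$\Phi_{g+1}\le\sum_{x\in A_g}\phi_x^+(v'_x)+R_g.$$
Add these two bounds and use (10). The terms $\phi_x^+(v_x)$ cancel, leaving
$$\Phi_{g+1}-\Phi_g\le\sum_{x\in A_g}(\theta_x\zeta_x+\zeta_x^2)+R_g.\tag{11}$$

**Size of the potential.** For $y=n_{g+1}+j\in A_{g+1}$,
$$\phi_y^-(v_y)\le\theta_y^2+j(-v_y-j)^+\le\theta_y^2+j\,\#\{x\le n_{g+1}-j:\rho_x\ge n_{g+1}+j\}.$$
When we sum over $j$, a node $x$ contributes at most $\mu_x^2$, where
$$\mu_x=\min(n_{g+1}-x,\ \rho_x-n_{g+1},\ L)^+ .$$
For $x\in A_g$ we have $\mu_x\le|\theta_x|+|\zeta_x|$. Earlier nodes contribute at most $R_g$ in total. Thus
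$$\Phi_{g+1}\le\sum_{y\in A_{g+1}}\theta_y^2+2\sum_{x\in A_g}(\theta_x^2+\zeta_x^2)+R_g.\tag{12}$$

### A.4 Summation

Multiply (11) by $\omega_g$ and sum over $0\le g\le G$. Summation by parts bounds the left side from below by
$$-\omega_0\Phi_0-\eta\sum_{g<G}\omega_g\omega_{g+1}\Phi_{g+1}.$$
The queue has length at most $2L$ during $A_0$, so $\Phi_0\le2L^3$. By (2), $\omega_0\Phi_0\le K_\eta\Lambda$.

Now apply (12), and use (8) to replace $\zeta_x$ by $\xi_x$. We obtain
$$0\le\sum_x\alpha_x\xi_x+K\sum_g\omega_g\sum_{x\in A_g}\xi_x^2+K\sum_g(a_g\delta_g^2+\omega_g\delta_g^3)+K\eta\mathcal A+K_\eta\Lambda.\tag{13}$$
We bound the three sums in turn.

*First sum.* We have $|\xi_x-(T_x-b/p)|\le1$ and $\sum|\alpha_x|\le\eta\mathcal A+(G+1)L/\eta$. By (5), the first sum is at most $\mathcal M-\mathcal S+\eta\mathcal A+K_\eta\Lambda$.

*Second sum.* By (4) and Cauchy–Schwarz, a typical node satisfies
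$$\xi_x^2\le K\Big(M_x^2+L\sum_y\beta_{xy}^2+1\Big).$$
An atypical node satisfies $\xi_x^2\le K(M_x^2+L^2)$. The second sum is therefore at most $K(Y+\eta\mathcal S+\Lambda)$, where
$$Y=\sum_g\omega_g\sum_{x\in A_g}M_x^2.$$
By (2), $\tilde{\mathbb E}Y\le K_\eta\Lambda$.

*Third sum.* Distinguishing whether $a_g\ge\Delta\sqrt{\omega_g/\eta}$ gives
$$a_g\delta_g^2+\omega_g\delta_g^3\le K\Big(\eta\,a_g^3/\omega_g+\sqrt{\omega_g/\eta}\;\Delta^3\Big).$$
Consecutive weights differ by a factor of at most $2$, so (6) implies
$$\sum_ga_g^3/\omega_g\le K\mathcal A.\tag{14}$$
Also $\sqrt G\,\Delta^3\le K\Lambda$. By (2), the third sum is at most $K\eta\mathcal A+K_\eta\Lambda$.

Substituting these bounds and (9) into (13) gives
$$\mathcal S\le\mathcal M+K\eta\mathcal S+KY+K_\eta\Lambda .$$
Fix $\eta$ so that $K\eta\le1/2$. Then, on $\mathcal E$,
$$\mathcal S\le2\mathcal M+KY+K\Lambda .$$

We now take expectations. Since $\tilde{\mathbb E}\mathcal M=0$, Cauchy–Schwarz gives
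$$|\tilde{\mathbb E}(\mathcal M\mathbf 1_{\mathcal E})|=|\tilde{\mathbb E}(\mathcal M\mathbf 1_{\mathcal E^c})|\le bL^2\sigma b^{-11}\le\Lambda .$$
Moreover, $\mathcal S\le L\sum_{x\in A_0\cup\dots\cup A_G}T_x$ and $\tilde{\mathbb E}T_x^2\le KL^2$. Hence $\tilde{\mathbb E}(\mathcal S\mathbf 1_{\mathcal E^c})\le KbL^3b^{-11}\le\Lambda$. We conclude that
$$\tilde{\mathbb E}\mathcal S\le K\Lambda.\tag{15}$$

### A.5 Flatness

By (9) and (15), with $\tilde{\mathbb P}$-probability at least $1/2$, the event $\mathcal E$ holds and $\mathcal A\le K\Lambda$. Assume both.

Recall that $\omega_G=\eta$. Using (6) and (14), choose $K_1$ in the definition of $m$ so that
$$\sum_{x\in A_G}\theta_x^2\le m^3/4,\qquad|\theta_x|<m\ \text{ on }A_G,\qquad a_g\le m\ \text{ for all }g .$$
For large $b$ we also have $\Delta\le m$, so $\delta_g\le5m$.

Set $n^*=n_G+m$ and $Q=Q_{n^*+1}$. At positions $m\le j\le L-m$ of $A_G$, we have $v_x=\theta_x$. In particular, $|Q|=m-v_{n^*+1}<2m$.

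Let $\nu(i)=\#\{u\in Q:\rho_u\ge n^*+i\}$. By (1), a typical node of $A_G$ arriving after $n^*$ has $\rho_u>n^*+L-7m$. Hence, for $i\le L-7m$,
$$|\nu(i)-(m-\theta_{n^*+i})|\le z_0 .$$
For all $i$, we have $0\le\nu(i)\le2m$. It follows that $\sum_{i\le L}(\nu(i)-m)^2\le Km^3$.

A typical $u\in Q$ with $r_u$ free slots has $r_u/p+O(m)$ remaining trials, by the definition of typicality and the bound $a_g\le m$. By (8), it is skipped $O(m)$ times. Thus $\rho_u-n^*=\lceil r_u/p\rceil+O(m)$, and
$$\sum_{i\le L}|\nu(i)-\hat\nu(i)|\le Km^2+z_0L\le Km^2 .$$
Each term is at most $2m$, so the sum of their squares is at most $Km^3$. The queue is therefore flat for a suitable $K_2$.

Flatness depends only on the first $n^*$ arrivals. By (3) and (15), the relative entropy $H$ on these arrivals is at most $KL\ln b$. The entropy inequality
$$\tilde{\mathbb P}(\text{flat})\ln\frac1{\mathbb P(\text{flat})}\le H+\ln2$$
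now gives $\mathbb P(\text{flat})\ge b^{-KL}$. ∎

## Appendix B. Closing the cut

### B.1 Two estimates

For $h\ge1$, $0\le r\le h$ and $p\le1/2$, Stirling's formula gives
$$\mathbb P(\mathrm{Bin}(h,p)=r)\ge\frac c{\sqrt{r+1}}\exp\Big(-\frac{2(r-ph)^2}{ph}\Big).\tag{16}$$

Call a vector of integers *balanced* if its entries differ by at most one. The next lemma uses the known fact that balancing a degree sequence does not decrease its number of realizations (see [2]).

**Lemma 4.** *Keep each edge of a graph independently with probability $p$. Let $V_1,\dots,V_r$ be disjoint sets of nodes such that any two nodes in the same set have the same neighbours, apart from each other.*

*Condition on the degree of each node outside these sets, and on the total degree of each $V_k$, assumed to be at most $2b|V_k|$. Then any degree vector with these totals that is balanced on each $V_k$ has probability at least $b^{-K\sum_k|V_k|}$.*

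*Proof.* Suppose $i,j\in V_k$ and $\deg i\ge\deg j+2$. Consider the nodes joined to exactly one of $i,j$, and let $s$ be their number. Fix everything except which of $i,j$ each of them is joined to.

All the resulting graphs are equally likely. Among them, $\binom st$ have the original degrees, for some $t\ge s/2+1$. There are $\binom s{t-1}\ge\binom st$ with one unit of degree moved from $i$ to $j$.

Balanced vectors are therefore the most likely, and they are equally likely by symmetry. There are at most $(e(2b+1))^{\sum|V_k|}$ possible vectors. ∎

### B.2 Prescribed degrees

**Lemma 5.** *Let $b\ge b_0$ and $L/2\le\ell\le L$. Let $f_1,\dots,f_\ell$ be integers with even sum, and suppose that $\varepsilon_i=f_i-p\ell$ satisfies $|\varepsilon_i|\le b/100$. Then $\mathcal G(\ell,p)$ has degree sequence $(f_i)$ with probability at least*
$$\exp\Big(-KL\ln b-\frac Kb\sum_i\varepsilon_i^2\Big).$$

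*Proof.* Split the nodes into $V_1,V_2,V_3$, of sizes $\ell_k=\ell/3+O(1)$, with indices taken modulo $3$.

Inside $V_k$, prescribe a balanced degree sequence with $e_k=\lfloor p\binom{\ell_k}2\rfloor$ edges. Its entries are $p\ell/3+O(1)$. By (16) and Lemma 4, it occurs with probability at least $b^{-KL}$.

Define
$$S_k=\sum_{i\in V_k}f_i-2e_k,\qquad E_k=(S_k+S_{k+1}-S_{k+2})/2 .$$
The $E_k$ are integers, and $E_k+E_{k-1}=S_k$. With $\bar\varepsilon=\ell^{-1}\sum|\varepsilon_i|$, we have $|E_k-p\ell^2/9|\le\ell\bar\varepsilon/2+O(\ell)$.

Prescribe balanced degrees from $V_{k+1}$ towards $V_k$, with total $E_k$. Each node $i\in V_k$ then needs some number $r_i$ of neighbours in $V_{k+1}$. These numbers sum to $E_k$ and satisfy
$$|r_i-p\ell_{k+1}|\le|\varepsilon_i|+2\bar\varepsilon+O(1).$$
In particular, $0\le r_i\le\ell_{k+1}$.

The degrees from $V_k$ towards $V_{k+1}$ are independent binomial variables, so (16) bounds the probability that they equal $(r_i)$. Lemma 4 then gives the prescribed degrees on $V_{k+1}$, at the cost of a factor $b^{-KL}$. The six sets of pairs are independent, and $\ell\bar\varepsilon^2\le\sum\varepsilon_i^2$. Multiplying the bounds proves the lemma. ∎

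### B.3 Proof of Lemma 3

Suppose the queue $Q$ is flat after arrival $n^*$. Choose $\ell\in\{L-m,L-m+1\}$ so that $n^*+\ell$ is even, and number the next $\ell$ nodes $1,\dots,\ell$. All pairs involving these nodes are still untried. We impose three conditions on them.

**Step 1: filling the waiting nodes.** For $u\in Q$, set $h_u=\min(\ell,\lceil r_u/p\rceil)$. Require that $u$ has exactly $r_u$ acceptable nodes in $[1,h_u]$.

Either $|r_u-ph_u|<p$, or $h_u=\ell$ and $|r_u-p\ell|\le pm$. By (16), the requirement holds for all $u$ with probability at least
$$\exp(-Km\ln b-Km^3/\sigma^2)\ge b^{-KL}.$$

**Step 2: spreading their mates.** Given Step 1, the nodes $u$ choose independent uniform $r_u$-subsets of $[1,h_u]$. Let $t_i$ be the number of subsets that contain $i$. Then
$$|\mathbb Et_i-p\hat\nu(i)|\le2pm(1/i+m/\ell),\qquad\operatorname{Var}t_i\le\mathbb Et_i\le4pm\le b .$$
Flatness gives $\mathbb E\sum_i(t_i-pm)^2\le KLb\ln b$.

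Divide $[1,\ell]$ into segments at the points $\lceil r/p\rceil$, for $1\le r\le b$. Nodes in one segment are available to the same nodes of $Q$. Let $\bar t_i$ be the average of $t$ over the segment containing $i$. By convexity, $\mathbb Ee^{\bar t_i}\le e^{8pm}$, and $pm/b\to0$ as $b\to\infty$.

A union bound over the segments and Markov's inequality show that, with probability at least $1/2$,
$$\max_i\bar t_i\le b/200,\qquad\sum_i(\bar t_i-pm)^2\le KLb\ln b .$$
Require this, and require that $(t_i)$ is balanced on each segment. By Lemma 4, the conditional probability is at least $b^{-KL}$.

**Step 3: filling the new nodes.** Require that the acceptance graph on $[1,\ell]$ has degrees $f_i=b-t_i$. Their sum is even, because $\sum_ur_u\equiv bn^*\pmod2$. Also
$$f_i-p\ell=pm-\bar t_i+O(1).$$
Lemma 5 therefore applies and gives probability at least $b^{-KL}$.

Under these conditions, each node has exactly as many prescribed pairs as free slots. Any other acceptable pair among these nodes that remains to be tried joins some $u\in Q$ to a node $i>h_u$. By induction on the arrivals, $u$ is full before $i$ arrives, and exactly the prescribed pairs are linked. Hence $n^*+\ell$ is a cut. ∎

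### B.4 Proposition 1 for bounded quotas

Let $2\le b<b_0$ and $k_{n+1}\le20L$. Choose $\ell\in\{21bL,21bL+1\}$ with $n+\ell$ even. Then $p\ell$ lies between two positive absolute constants, and the queue has at most $\ell$ free slots in total.

Require each waiting node $u$ to have exactly $r_u$ acceptable nodes among the next $\ell$. Also require each of those $\ell$ nodes to be acceptable to $t_i\le1$ waiting nodes. By (16) and Lemma 4, this has probability at least $e^{-K\ell}$.

The sequence $(b-t_i)$ is balanced and has even sum. By the same two estimates, it is the degree sequence of the acceptance graph on the next $\ell$ nodes with probability at least $e^{-K\ell}$.

As in B.3, these conditions make $n+\ell$ a cut. Their joint probability is at least $e^{-K\ell}$, which is at least $b^{-KL}$ for a larger $K$. ∎
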